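# When Deleting Wrong Edges Breaks the Clustering SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard semidefinite program (SDP) for graph clustering when large clusters coexist with small, unrecoverable ones. Zurek and Chen showed that, with a trace penalty, it recovers every cluster of size $\gtrsim\sqrt{n\log n}$, even if an adversary deletes edges between clusters. We ask what happens without the penalty. For constant edge probabilities, a monotone adversary can make the SDP lose at most $\widetilde O(n^3/s^4)$ vertices of a cluster of size $s$. For symmetric noise we show that this is tight, even if the pairs to be deleted are fixed in advance. The thresholds for almost exact and exact recovery by rounding thus become $n^{3/5}$ and $n^{3/4}$. Without the deletions, the same program keeps polynomially smaller clusters together, so it is not monotonically robust. Finally, we show that vanishing Gaussian noise in the objective can replace the penalty against oblivious adversaries, but not against adaptive ones. The proof gives a leave-one-out bound for general SDPs that needs no stability of the solution.

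## 1 Introduction

A standard reason to cluster a graph by semidefinite programming is robustness to helpful changes. If the true clustering is the optimal solution, it remains optimal after edges are added inside clusters or deleted between them [FK01].

When some clusters are too small to recover, the true clustering is no longer optimal and this argument is unavailable. Zurek and Chen [ZC23] restore it with a trace penalty, which sets the small clusters to zero. Their Figure 1 shows that without the penalty the solution has nonzero entries between clusters. This leaves open whether those entries do any harm to the large clusters.

We determine how much harm they can do. The answer involves two new exponents, and it shows that deleting only erroneous edges can make the SDP polynomially worse.

## 2 Problem Setup and Prior Art

Fix constants $0<q<p\le1$, and put $\tau=(p+q)/2$ and $\delta=(p-q)/2$. The set $[n]$ is partitioned into clusters of arbitrary sizes. Let $Y^*_{uv}=1$ if $u,v$ share a cluster, and $Y^*_{uv}=0$ otherwise. We consider three models for the symmetric adjacency matrix $A$.

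- In the *stochastic block model* (SBM), the entries $A_{uv}$, $u\le v$, are independent Bernoulli variables with mean $p$ within clusters and $q$ across them.
- In the *heterogeneous model*, they are independent with means at least $p$ within clusters and at most $q$ across them.
- In the *semirandom model*, an adversary sees an SBM sample $A^0$. It may then add edges within clusters and delete edges across them.

With $J$ the all-ones matrix, the program of [ZC23] is

$$\widehat Y\in\operatorname*{argmax}_{Y\succeq0,\ 0\le Y\le1}\ \langle M,Y\rangle,\qquad M=A-\tau J-\lambda I. \tag{1}$$

Our main interest is $\lambda=0$, though all results allow a small penalty.

Define the row error $\operatorname{err}(v)=\sum_u|\widehat Y_{uv}-Y^*_{uv}|$. For a cluster $S$, let $\operatorname{loss}_\varepsilon(S)$ be the least number of vertices that must be removed from $S$ so that $\widehat Y_{uv}\ge\varepsilon$ for all remaining pairs $u\neq v$. Write $\operatorname{loss}=\operatorname{loss}_{1/2}$. The *one-cluster instance* consists of a cluster $S$ of size $s$ and $n-s$ singletons.

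Constants $c,C>0$ depend only on $p,q$, and also on $\varepsilon$ when subscripted. We take $n$ large, and "w.h.p." means with probability $1-O(n^{-2})$.

### 2.1 Prior Results on Small Clusters and Robustness

Large clusters can be recovered in the presence of small ones by convex programming under a size gap [ACX15], and by spectral methods without one [MPZ22]. The closest work is [ZC23]. It shows that (1), with a suitable $\lambda\asymp\sqrt{n\log n}$, returns every cluster of size at least $C\sqrt{n\log n}$ exactly. This survives arbitrary deletions between clusters. A trace penalty was used earlier against outliers [CL15].

For SDPs that are not tight, error bounds appear in [GV16, FC19] and, for logarithmically many equal clusters, in [GFL26]. The bounds of [FC19] extend to heterogeneous models. Moitra, Perry and Wein [MPW16, Section 7] show that analyses in the style of [GV16] transfer to semirandom models, and note that guarantees proved by other means need not. Here that style of analysis gives $\operatorname{loss}(S)\le Cn^{3/2}/s$, which is informative only for $s\gtrsim n^{3/4}$.

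The known negative results are of other kinds. Monotone changes can move the weak recovery threshold for all algorithms [MPW16], and can defeat spectral algorithms [BJK+24]. Basic SDP certificates meet a barrier at $n^{2/3}$ for semirandom planted clique, where the adversary may also *add* wrong edges [BKS23]. We know of no earlier example in which helpful deletions worsen the threshold of a clustering SDP polynomially.

As a warm-up, a simple adaptive attack already detaches one vertex.

**Theorem 1.** *Take the one-cluster instance, $0\le\lambda\le c\sqrt n$, $\varepsilon\in(0,1]$, and $s\le c_\varepsilon n^{3/4}$. Fix $v\in S$, and let $R$ be its set of singleton neighbors in an SBM sample. Delete all edges between clusters except those inside $R\cup\{v\}$. Then w.h.p. $\widehat Y_{uv}<\varepsilon$ for all $u\in S\setminus\{v\}$.*

## 3 Our Contributions

Our main theorem determines the worst-case loss up to logarithmic factors.

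**Theorem 2.**

1. *Take the semirandom model with arbitrary cluster sizes and $0\le\lambda\le\sqrt n$. With probability $1-O(n^{-5})$, we have $\max_v\operatorname{err}(v)\le Cn^{3/4}$ and*
$$\#\{v:\operatorname{err}(v)>\theta\}\le \frac{Cn^3\log n}{\theta^4}\qquad\text{for all }\theta\ge C\sqrt{n\log n}.$$
*In particular, every cluster of size $s\ge C\sqrt{n\log n}$ has loss at most $Cn^3\log n/s^4$.*

2. *Suppose $p+q=1$. Take the one-cluster instance with $s\ge\sqrt n\log^2n$, and let $0\le\lambda\le\sqrt n/(6\log^2n)$. Let $\varepsilon\in(0,1]$, and let $t$ be an integer with*
$$1\le t\le\min\Big\{\frac s2,\ \frac{c_\varepsilon n^3}{s^4\log^4n}\Big\}.$$
*There is a deterministic set of pairs between clusters such that, after the edges on these pairs are deleted from an SBM sample, w.h.p. $\operatorname{loss}_\varepsilon(S)\ge10^{-4}\varepsilon^2t$.*

Part 1 also controls false positives. Outside the vertices with $\operatorname{err}(v)>s/16$, rounding at $1/2$ is correct on every pair that meets a cluster of size at least $s$ (Lemma 6). Together with Theorem 1, this shows that the semirandom threshold for exact recovery by rounding is $\Theta(n^{3/4})$, for all $p>q$.

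By part 2, the threshold for almost exact recovery is $\widetilde\Theta(n^{3/5})$ when $p+q=1$. Below it a constant fraction of $S$ is lost, and Lemma 6 gives $\|\widehat Y_{SS}-J\|_1\ge cs^2$. These graphs belong to the heterogeneous model, and the penalized program recovers $S$ from them exactly [ZC23].

**Remark.** The lower bounds concern the matrix $\widehat Y$ and its entrywise rounding. They do not rule out more elaborate postprocessing. We prove part 2 only for $p+q=1$, the parameters of the faulty oracle model in [ZC23].

### 3.1 The Deletions Cause the Failure

The same program does polynomially better when the wrong edges are left in place.

**Theorem 3.** *Take the SBM with $0\le\lambda\le c\sqrt n$.*

1. *For arbitrary cluster sizes, w.h.p. every cluster of size at least $C(n^3\log n)^{1/5}$ has loss zero.*
2. *In the one-cluster instance, if $s\ge C_\varepsilon\sqrt{n\log n}$, then w.h.p. $\operatorname{loss}(S)\le\varepsilon s$.*

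For example, take the one-cluster instance with $p+q=1$ and $\lambda=0$. At $s=n^{0.55}$, the deletions raise the loss from $o(s)$ to $\Omega(s)$. At $s=n^{0.65}$, they raise it from zero to $n^{0.4-o(1)}$. We do not know whether the exponent in part 1 can be lowered to $1/2$.

### 3.2 Noise in Place of the Penalty

Let $Z$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. The *perturbed SDP* is (1) with $M$ replaced by $M+\sigma Z$.

**Theorem 4.** *Take the heterogeneous model with arbitrary cluster sizes, $0\le\lambda\le\sqrt n$, and $0<\sigma\le1/\sqrt{\log n}$. W.h.p. the perturbed SDP has $\max_v\operatorname{err}(v)\le C\sqrt n/\sigma$. Hence rounding at $1/2$ exactly recovers every cluster of size at least $16C\sqrt n/\sigma$.*

With $\sigma\asymp1/\sqrt{\log n}$ and $\lambda=0$, this matches the threshold of [ZC23]. Adaptive adversaries are different: our proof of Theorem 1 also applies to the perturbed SDP for $\sigma\le c/\sqrt{\log n}$.

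### 3.3 Leave-One-Out Without Stability

A central step in [ZC23] shows that the solution is weakly correlated with each row of noise, by proving that a leave-one-out solution is close to it. With a Gaussian perturbation, closeness is unnecessary.

**Theorem 5.** *Let $\mathcal K$ be any compact set of $n\times n$ positive semidefinite matrices with diagonal entries at most $1$, and let $M_0$ be any fixed symmetric matrix. Let $W=X+\sigma Z$ with $0<\sigma\le1/\sqrt{\log n}$, where $X$ is symmetric, independent of $Z$, and has independent centered entries in $[-1,1]$. If $\widehat Y$ is a measurable maximizer of $\langle M_0+W,Y\rangle$ over $\mathcal K$, then w.h.p. every column $W_v$ satisfies*
$$W_v^\top\widehat YW_v\le Cn/\sigma^2 .$$

**Notation.** $X_v$ is column $v$ of $X$, and $X_{TU}$ is a submatrix. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, and $\|X\|$ is the operator norm. For $P\succeq0$, put $\|a\|_P^2=a^\top Pa$. We write $\widehat Y_{uv}=\langle x_u,x_v\rangle$ with $\|x_u\|\le1$. The optimal value of (1) is $F$, and $F_{-U}$ is the value after deleting the vertices in $U$.

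## 4 Proof Outline of Main Theorem

**Where the exponents come from.** Let $W$ be the noise matrix. A vertex $v$ can gain at most $h_v=\|W_v\|_{\widehat Y}$ by fitting noise, and it pays about $s$ to leave its cluster. For a set $T$ of $t$ vertices,
$$\sum_{v\in T}h_v^2=\Big\langle\sum_{v\in T}W_vW_v^\top,\ \widehat Y\Big\rangle .$$
The first matrix has off-diagonal entries of order $\sqrt t$, while $\|\widehat Y-Y^*\|_1\lesssim n^{3/2}$. So a typical $h_v$ is at most about $(n^3/t)^{1/4}$. This exceeds $s$ only if $t\lesssim n^3/s^4$.

**Making the singletons indifferent.** To attain this bound, the singletons must arrange their block of $\widehat Y$ to suit $T$ at almost no cost. We construct a low-rank matrix $G\succeq0$ with off-diagonal entries $\pm1$, and keep an edge between singletons only where $G$ equals $-1$. On the original edges, the objective then equals $-G/2$. Hence every feasible block with unit diagonal that is supported on those edges and annihilated by $G$ is optimal. This family is rich enough, up to negligible error, to give each vertex of $T$ a gain of about $(n^3/t)^{1/4}$.

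**From gain to loss.** The gain forces the dual variables on $T$ to be much larger than $s$. If $S$ stayed together, complementary slackness would leave nothing to balance them.

## A Preliminaries

We use the inequalities of Hoeffding, Bernstein and McDiarmid, with failure probability $O(n^{-10})$ per application unless stated otherwise. We also use the standard bound $\|X\|\le Cb\sqrt n$ for a symmetric matrix with independent centered entries bounded by $b$, and the bound $\|Z\|\le3\sqrt n$. Both fail with exponentially small probability. Every feasible $Y$ satisfies $Y_vY_v^\top\preceq Y$.

In (1), the upper bounds are needed only on the diagonal and the lower bounds only off it. The point $(I+J)/4$ is strictly feasible. By strong duality there are $D=\operatorname{diag}(D_v)\ge0$ and a symmetric, entrywise nonnegative $L$ with zero diagonal such that $P=D-M-L\succeq0$ and $\operatorname{Tr}D=F$. For feasible $Y$,

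$$F-\langle M,Y\rangle=\sum_vD_v(1-Y_{vv})+\langle L,Y\rangle+\langle P,Y\rangle, \tag{2}$$

and all terms are nonnegative. At any optimum, therefore,

$$P\widehat Y=0,\qquad L_{uv}\widehat Y_{uv}=0,\qquad D_v=\langle M_v,\widehat Y_v\rangle. \tag{3}$$

Zeroing the entries between a set $U$ and its complement preserves feasibility, so

$$\langle M_{UU^c},\widehat Y_{UU^c}\rangle\ge0. \tag{4}$$

In particular, the vector of an isolated vertex is orthogonal to all the others.

**Lemma 6.** *Let $S$ be a cluster and $\alpha=\widehat Y\mathbf 1_S/|S|$. Then $|\alpha_v-\mathbf 1_S(v)|\le\operatorname{err}(v)/|S|$ for all $v$. If $\alpha_u,\alpha_v\ge15/16$, then $\widehat Y_{uv}>3/4$. If $\alpha_u\le1/16$ and $\alpha_v\ge15/16$, then $\widehat Y_{uv}<1/2$.*

*Proof.* The first claim is immediate. Let $\bar x$ be the mean of the vectors of $S$, so that $\alpha_v=\langle x_v,\bar x\rangle$. In the second case, $2+2\widehat Y_{uv}\ge\|x_u+x_v\|^2\ge(15/8)^2$. In the third, $\|x_v-\bar x\|^2\le1/8$, so $\widehat Y_{uv}\le1/16+8^{-1/2}$. ∎

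**Lemma 7.** *Let $\lambda\le\sqrt n$. Suppose $A$ has independent entries and exchanging $u$ with $v$ preserves its law. With probability $1-O(n^{-10})$,*
$$D_v\le F-F_{-v}\le2D_u+C\sqrt{n\log n}.$$

*Proof.* The first inequality is (2) applied to matrices with $Y_v=0$. Deleting row and column $u$ of $\widehat Y$ gives $F_{-u}\ge F-2D_u-\lambda-1$, by (3).

Now condition on the entries outside rows and columns $u,v$. Then $F_{-u}$ and $F_{-v}$ have the same law. Each depends on at most $n$ independent entries, and each entry changes it by at most $2$. McDiarmid's inequality gives $|F_{-u}-F_{-v}|\le C\sqrt{n\log n}$. ∎

## B Proof of Main Theorem

### B.1 Upper Bound

The first lemma is deterministic.

**Lemma 8.** *Suppose $M=\Sigma+W-\lambda I$, where $\Sigma\ge\delta$ within clusters, $\Sigma\le-\delta$ across them, and $\|\Sigma+W\|_\infty\le5$. Put*
$$h_v=\|W_v\|_{\widehat Y},\qquad\omega=\lambda+\|W\|+\max_v|\langle W_v,Y^*_v\rangle| .$$
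*For every $\theta>0$ there is a set $T\supseteq\{v:\operatorname{err}(v)>\theta\}$ with*
$$\sum_{v\in T}h_v\ge|T|\,(\delta^2\theta/160-\omega).$$

*Proof.* Call $v$ good if $\operatorname{err}(v)\le\theta':=\delta\theta/40$. Let $T_1$ be the union of the clusters in which fewer than half the vertices are good. Let $T_2$ consist of the other vertices with error above $\theta$, and put $T=T_1\cup T_2$. Then
$$\sum_{v\in T}\operatorname{err}(v)\ge|T_1|\theta'/2+|T_2|\theta .$$

Give each cluster in $T_1$ one new unit vector, orthogonal to everything else. Replace the vector of each $v\in T_2$ by the mean of the good vectors in its cluster. The resulting Gram matrix $Y'$ is feasible, and its rows in $T_1$ have no error. Each old vector is used with total weight at most $2$, so the rows in $T_2$ have error at most $2\theta'$.

Let $\Delta=\widehat Y-Y^*$, and let $\Omega$ be the set of ordered pairs meeting $T$. Since $Y'=\widehat Y$ off $\Omega$,
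$$0\le\langle M,\widehat Y-Y'\rangle\le-\delta\sum_{v\in T}\operatorname{err}(v)+\sum_{\Omega}W_{uv}\Delta_{uv}+20\theta'|T_2|+\lambda|T|.$$
The sum over $\Omega$ equals $2\sum_{v\in T}\langle W_v,\Delta_v\rangle-\langle W_{TT},\Delta_{TT}\rangle$. We have $\langle W_v,\widehat Y_v\rangle\le h_v$ and $|\langle W_{TT},\Delta_{TT}\rangle|\le2|T|\|W\|$. As $20\theta'=\delta\theta/2$, we obtain $\delta\theta'|T|/2\le2\sum_Th_v+2\omega|T|$. ∎

*Proof of Theorem 2, part 1.* Take $W=A^0-\mathbb EA^0$ and absorb the adversary's changes into $\Sigma$. By Hoeffding's inequality, $|\sum_{u\in V}W_{uv}|\le C\sqrt{|V|\log n}$ for every cluster $V$ and every $v$. Hence $\omega\le C\sqrt{n\log n}$ and $\|W_v\|_{Y^*}^2\le Cn\log n$.

Comparing $\widehat Y$ with $Y^*$ gives
$$\delta\|\Delta\|_1\le\langle W-\lambda I,\Delta\rangle\le Cn^{3/2}.$$
So $h_v^2\le\|W_v\|^2_{Y^*}+\|\Delta\|_1\le Cn^{3/2}$, and Lemma 8 gives $\max_v\operatorname{err}(v)\le Cn^{3/4}$.

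For the counting bound we must treat all sets $T$ at once. Let $t=|T|\geq 1$ and $K=\sum_{v\in T}W_vW_v^\top$. Call a pair of distinct vertices $u,u'\notin T$ heavy if $|K_{uu'}|>4\sqrt{t\log n}$. This has probability at most $2n^{-8}$, independently for disjoint pairs. The probability that some $T$ has $|T|$ disjoint heavy pairs is thus at most
$$\sum_{t\ge1}n^{3t}(2n^{-8})^t=O(n^{-5}).$$
Otherwise, a maximal matching gives a set $B\supseteq T$ with $|B|\le3t$ that meets every heavy pair.

Write $W_v=a_v+b_v$, where $b_v$ is the restriction of $W_v$ to $B$. Every feasible $Y$ satisfies $\sum_T\|b_v\|_Y^2\le\|W\|^2|B|\le Ctn$. Using this for $Y^*$,
$$\sum_{v\in T}\|a_v\|_{\widehat Y}^2=\sum_{v\in T}\|a_v\|_{Y^*}^2+\langle K_{B^cB^c},\Delta_{B^cB^c}\rangle\le Ctn\log n+4\sqrt{t\log n}\,\|\Delta\|_1 .$$
Using it again for $\widehat Y$, and then Cauchy–Schwarz,
$$\frac1t\sum_{v\in T}h_v\le C\sqrt{n\log n}+C\Big(\frac{n^3\log n}t\Big)^{1/4}.$$
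Applied to the set in Lemma 8, this gives $t\le Cn^3\log n/\theta^4$. The bound on the loss follows from Lemma 6 with $\theta=s/16$. ∎

### B.2 The Deleted Pairs

For the rest of this appendix, $\tau=1/2$. Let $k=2\lfloor\frac12\log^4n\rfloor$, and let $Q$ be the power of $2$ for which $m:=kQ^2\in(n/8,n/2]$. The hypotheses of part 2 give
$$k\le Q,\qquad\lambda\le Q/2,\qquad kQ\le s\le n/2 .$$

The next construction combines the mutually unbiased bases of [WB05] with de Caen's method of turning such bases into equiangular lines [dC00].

**Lemma 9.** *There are $m\times m$ matrices $G_1,G_2\succeq0$, with constant diagonals $Q$ and $1$, such that $\|G_1\|=kQ$ and $G=G_1+G_2$ has off-diagonal entries $\pm1$. The projection $\Pi$ onto the range of $G$ satisfies $\Pi\mathbf 1=0$. It has constant diagonal $\pi_0\le2/k$, and its other entries are at most $2/(kQ)$ in absolute value.*

*Proof.* Index the coordinates by $(j,y,i)\in\mathcal J\times\mathbb F_Q^2$, where $\mathcal J\subseteq\mathbb F_Q$ has size $k$. Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. For $a,b\in\mathbb F_Q$, put
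$$f_{ab}(j,y,i)=\mathbb 1[y=aj+b]\,\chi(ai).$$
These vectors are orthogonal, with squared norm $kQ$. Let $g_j$ be the indicator of the coordinates with first index $j$. Set $G_1=\sum f_{ab}f_{ab}^\top$ and $G_2=\sum g_jg_j^\top$.

Two points with different $j$ lie on exactly one line $y=aj+b$, so the corresponding entries of $G_1$ are $\pm1$. For a fixed $j$, the block of $G_1$ is $QI$ and that of $G_2$ is $J$. This proves the claims about $G$.

We have $\sum_jg_j=\sum_bf_{0b}$, and $\langle g_j,f_{ab}\rangle$ does not depend on $j$. Therefore
$$\Pi=\frac{G_1}{kQ}+\frac{G_2}{Q^2}-\frac Jm,$$
which gives the entry bounds.

Finally, choose signs $z_j$ with sum zero. The sign vector $z(j,y,i)=z_j\chi(i)$ is orthogonal to all $f_{ab}$ and $g_j$. Conjugating $G_1$ and $G_2$ by $\operatorname{diag}(z)$ achieves $\Pi\mathbf 1=0$ and preserves the other properties. ∎

Fix a set $R$ of $m$ singletons to index $G$, and a set $T\subset S$ of size $t$. Delete all edges between clusters except those between $T$ and $R$, and those on pairs $u,u'\in R$ with $G_{uu'}=-1$.

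For $u\in R$, put $d_u=M_{uu}+(Q+1)/2\in[0,Q]$. Then, entrywise,

$$M_{RR}\le\operatorname{diag}(d)-G/2, \tag{5}$$

with equality on the diagonal and on every edge of the original sample $A^0$.

### B.3 A Solution With Large Value

Put $\Pi^\perp=I-\Pi$ and $\eta=c_0/(\sqrt m\log n)$, where $c_0$ is a small constant. The next lemma is a nonnegative variant of the golfing scheme [G11, CLMW11].

**Lemma 10.** *Let $N^0$ be a fixed symmetric matrix on $R$ with entries in $[\eta/2,3\eta/2]$. W.h.p. there is a symmetric $N\ge0$, with zero diagonal and supported on the edges of $A^0_{RR}$, such that*
$$N=N^0-\Pi^\perp E\,\Pi^\perp-E',\qquad\|E\|\le1/4,\qquad\|E'\|\le n^{-9}.$$

*Proof.* Let $\ell=\lceil10\log_2n\rceil$ and $\rho=q/\ell$. We can couple independent random graphs $\Omega_1,\dots,\Omega_\ell$ with edge probability $\rho$ so that all lie inside $A^0_{RR}$. Let $\mathcal P(X)=X-\Pi^\perp X\Pi^\perp$, an orthogonal projection on matrices. Starting from $X_0=0$, define
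$$B_j=2^{-j}N^0+X_{j-1},\qquad N_j=\rho^{-1}\mathbb 1_{\Omega_j}\circ B_j,\qquad E_j=B_j-N_j,\qquad X_j=\mathcal P(E_j).$$
Given the earlier rounds, the off-diagonal entries of $E_j$ are independent, centered, and bounded by $\rho^{-1}\|B_j\|_\infty$. Its diagonal is that of $B_j$.

The matrix $\Phi=\mathcal P(e_ue_{u'}^\top)$ has $\|\Phi\|_F^2\le2\pi_0$ and $\sum_l|\Phi_{ll}|\le3\pi_0$. Since $(X_j)_{uu'}=\langle\Phi,E_j\rangle$, Hoeffding's inequality gives
$$\|X_j\|_\infty\le\big(3\pi_0+C\rho^{-1}\sqrt{\pi_0\log n}\big)\|B_j\|_\infty\le\|B_j\|_\infty/8 .$$
By induction, $0\le B_j\le2^{1-j}\eta$ and $\|X_j\|_\infty\le2^{-j-2}\eta$. In particular $N=\sum_jN_j\ge0$.

The stated identity follows by telescoping, with $E=\sum_jE_j$ and $E'=2^{-\ell}N^0+X_\ell$. We have $\|E\|\le C\rho^{-1}\sqrt m\,\eta\le1/4$ for small $c_0$, and $\|E'\|\le2^{1-\ell}m\eta\le n^{-9}$. ∎

**Lemma 11.** *Let $\Lambda=(n^3/t)^{1/4}/\log n$. W.h.p. there is a feasible matrix on $T\cup R$ with objective value at least $\sum_{u\in R}d_u+ct\Lambda-Cst$.*

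*Proof.* For $v\in T$, let $w_v=A_{Rv}-q\mathbf 1$ and $\tilde w_v=\Pi^\perp w_v$. Hoeffding's inequality gives $\|\Pi w_v\|_\infty\le C\sqrt{\pi_0\log n}=o(1)$. Each entry of
$$K=\sum_{v\in T}\tilde w_v\tilde w_v^\top-tq(1-q)\Pi^\perp$$
is a sum of $t$ independent centered variables of bounded subexponential norm. By Bernstein's inequality, $\|K\|_\infty\le C_1\sqrt t\log n$. Set
$$\gamma^2=\frac{\eta}{4C_1\sqrt t\log n},\qquad Y^0=\frac{\Pi^\perp}{1-\pi_0}+\gamma^2K+\eta J .$$
Then $GY^0=0$. Every entry of $N^0=Y^0-I$ is within $\eta/4+4/(kQ)\le\eta/2$ of $\eta$. Since $N^0$ is independent of $A^0_{RR}$, Lemma 10 applies. As $\gamma^2t=o(1)$,
$$Y^R:=(1+n^{-9})I+N\ \succeq\ \gamma^2\sum_{v\in T}\tilde w_v\tilde w_v^\top+\eta J .$$
Also $\langle G,Y^R\rangle\le2n^{-9}\operatorname{Tr}G\le1$. By the equality case of (5), $\langle M_{RR},Y^R\rangle\ge\sum d_u-1$.

Put $\kappa=3q\gamma/(4\sqrt\eta)=o(1)$, and form the matrix on $T\cup R$
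$$\sum_{v\in T}\binom{e_v/2}{\gamma\tilde w_v}\binom{e_v/2}{\gamma\tilde w_v}^{\!\top}+\binom{\kappa\mathbf 1}{\sqrt\eta\,\mathbf 1}\binom{\kappa\mathbf 1}{\sqrt\eta\,\mathbf 1}^{\!\top}.$$
Replace its $R\times R$ block by $Y^R$, which keeps it positive semidefinite. Its $T\times T$ block is $I/4+\kappa^2J$. Its entry at $(v,u)\in T\times R$ is $\frac\gamma2(A_{vu}+q/2+o(1))\ge0$. So it is feasible after division by $1+n^{-9}$.

The two off-diagonal blocks contribute
$$\gamma\sum_{v\in T,\,u\in R}(A_{vu}-\tfrac12)(A_{vu}+\tfrac q2+o(1))=\gamma tm\big(\tfrac q4+\tfrac{q^2}2+o(1)\big)\ge ct\Lambda .$$
The $T\times T$ block contributes at least $-t^2-\lambda t\ge-2st$. ∎

### B.4 From Value to Loss

*Proof of Theorem 2, part 2.*

**Step 1: the dual variables on $T$ are large.** Compare $\widehat Y$ with the direct sum of the matrix in Lemma 11 and the restriction of $\widehat Y$ to $(T\cup R)^c$. The entries of $M$ between $R$ and $(T\cup R)^c$ are negative. So (3) and (5) give
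$$2\sum_{v\in T}D_v-\langle M_{TT},\widehat Y_{TT}\rangle+\sum_{u\in R} d_u-\tfrac12\langle G,\widehat Y_{RR}\rangle\ \ge\ \sum_{u\in R} d_u+ct\Lambda-Cst .$$
Here $|\langle M_{TT},\widehat Y_{TT}\rangle|\le2st$, and the hypothesis on $t$ says $\Lambda\ge c_\varepsilon^{-1/4}s$. Let $\bar D$ be the mean of $D_v$ over $T$. For small $c_\varepsilon$,

$$\bar D\ge c\Lambda,\qquad\langle G,\widehat Y_{RR}\rangle\le4t\bar D. \tag{6}$$

Thus $\zeta:=s/\bar D$ can be made as small as we wish. The vertices of $T$ are exchangeable, so Lemma 7 gives $\bar D/3\le D_v\le3\bar D$ for all $v\in T$. For $u\in U:=S\setminus T$, (3) gives $D_u\le s\le\bar D$.

**Step 2: a null vector of $P$.** Let $\alpha=\widehat Y\mathbf 1_U/|U|\in[0,1]^n$, and write $\alpha_B$ for its restriction to a set $B$. Then $P\alpha=0$, and $\alpha$ is supported on $S\cup R$. Applying (4) to $U$ gives $\|\alpha_R\|_1\le\|\alpha_T\|_1\le t$.

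Because $L\ge0$, every nonnegative vector $\psi$ satisfies

$$\|\psi\|_P^2\le\sum_u(D_u+\lambda)\psi_u^2+\|\psi\|_1^2. \tag{7}$$

For $u\in R$, (3) and (5) give $D_u\le t+Q-\frac12(G\widehat Y_{RR})_{uu}$. By Cauchy–Schwarz and (6),
$$(G_2\widehat Y_{RR})_{uu}^2\le\langle G_2,\widehat Y_{RR}\rangle\le4t\bar D,\qquad\sum_{u\in R}(G_1\widehat Y_{RR})_{uu}^2\le\operatorname{Tr}(G_1\widehat Y_{RR}G_1)\le4st\bar D .$$
Substitute these bounds into (7), using $\sum_R\alpha_u^4\le\sum_R\alpha_u^2\le t$:
$$\|\alpha_R\|_P^2\le t(2t+Q+\lambda)+t\sqrt{t\bar D}+t\sqrt{s\bar D}\le5t\bar D\sqrt\zeta .$$

**Step 3: the contradiction.** Suppose $\widehat Y_{uv}\ge\varepsilon$ for all distinct $u,v$ in a set $B\subseteq S$, and that $B'=S\setminus B$ has fewer than $10^{-4}\varepsilon^2t$ vertices. Then $L_{BB}=0$ by (3). Moreover $|B\cap T|\ge t/2$, and $\alpha_v\ge\varepsilon/2$ on $B\cap T$. With $\phi=\mathbf 1_{B\cap T}$,
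$$\phi^\top P\alpha_B=\sum_{v\in B\cap T}D_v\alpha_v-\phi^\top M\alpha_B\ge t\bar D\,(\varepsilon/12-\zeta).$$
On the other hand, (7) gives $\|\phi\|_P^2\le4t\bar D$ and $\|\alpha_{B'}\|_P^2\le4|B'|\bar D$. Since $P\alpha=0$,
$$\phi^\top P\alpha_B=-\phi^\top P(\alpha_{B'}+\alpha_R)\le t\bar D\,(\varepsilon/25+5\zeta^{1/4}).$$
The two bounds are incompatible for small $\zeta$. ∎

## C Proof of the Warm-Up Theorem

*Proof of Theorem 1.* Let $\mu=\frac12\min\{\tau,1-\tau\}$. Off the diagonal, we use only that $M_{uw}\in[\mu,2]$ on edges and $M_{uw}\in[-2,-\mu]$ on non-edges. This also holds w.h.p. for the perturbed SDP with $\sigma\le c/\sqrt{\log n}$.

Let $A'$ be $A_{RR}$ with its diagonal removed. W.h.p. it has at least $cn^2$ edges and least eigenvalue at least $-C\sqrt n$. So for a small constant $c'$,

$$I+c'A'/\sqrt n\quad\text{is feasible and has value at least } cn^{3/2}. \tag{8}$$

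Compare $\widehat Y$ with the direct sum of this matrix and $\widehat Y_{R^cR^c}$. All edges leaving $R$ go to $v$, so $\|\widehat Y_{RR}\|_1\ge cn^{3/2}$. Hence $z=\sum_{w\in R}M_{vw}x_w$ has $\|z\|\ge cn^{3/4}$.

Replacing $x_v$ by $\hat z=z/\|z\|$ preserves feasibility, and $\hat z$ is orthogonal to the vectors of the isolated singletons. By optimality, $\|z\|-\langle x_v,z\rangle\le C(s+\lambda)$. Therefore $\|x_v-\hat z\|^2\le C(s+\lambda)/\|z\|$.

For $u\in S\setminus\{v\}$, applying (4) to $\{u\}$ gives $\langle x_u,z\rangle\le Cs$. So
$$\widehat Y_{uv}\le\langle x_u,\hat z\rangle+\|x_v-\hat z\|\le C\sqrt{(s+\lambda)/n^{3/4}}<\varepsilon .\qquad∎$$

## D Proofs Without an Adversary

*Proof of Theorem 3, part 1.* Let $\varepsilon$ be a small constant, let $S$ be a cluster of size $s\ge C_\varepsilon(n^3\log n)^{1/5}$, and fix $v\in S$. Summing the bound of Theorem 2 gives
$$\sum_{u\in S}\operatorname{err}(u)\le Cs\sqrt{n\log n}+Cs^{3/4}(n^3\log n)^{1/4}\le\varepsilon s^2 .$$
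The same holds for the graph with $v$ deleted. Also $|\langle M_u,\mathbf 1_S\rangle-\delta s|\le\varepsilon s$ for all $u\in S$.

Some $u\in S$ has $\operatorname{err}(u)\le\varepsilon s$, and hence $D_u\le(\delta+C\varepsilon)s$. By Lemma 7,
$$D_v\le F-F_{-v}\le(2\delta+C\varepsilon)s .$$

We next remove the factor $2$ from the bound on $D_v$. Take an optimal solution for the graph without $v$, and place $v$ at the mean of the vectors of $S\setminus\{v\}$. The resulting feasible matrix $Y'$ satisfies
$$Y'_{vv}\ge1-C\varepsilon,\qquad|\langle M_v,Y'_v\rangle-\delta s|\le C\varepsilon s,\qquad\langle M,Y'\rangle\ge F_{-v}+(2\delta-C\varepsilon)s .$$
By (2), both $\langle L,Y'\rangle$ and $\langle P,Y'\rangle$ are at most $C\varepsilon s$. By Cauchy–Schwarz, $(PY')_{vv}^2\le P_{vv}\langle P,Y'\rangle\le C\varepsilon s^2$. The identity
$$D_vY'_{vv}=\langle M_v+L_v,Y'_v\rangle+(PY')_{vv}$$
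now gives $D_v\le(\delta+C\sqrt\varepsilon)s$.

Finally, $\alpha=\widehat Y\mathbf 1_S/s$ satisfies $\|\alpha-\mathbf 1_S\|_1\le\varepsilon s$ and $P\alpha=0$. So
$$D_v\alpha_v=\langle M_v+L_v,\alpha\rangle\ge(\delta-C\varepsilon)s,$$
and $\alpha_v\ge1-C\sqrt\varepsilon$. A union bound over $v$ and Lemma 6 finish the proof. ∎

*Proof of Theorem 3, part 2.* Put $g=\sqrt{n\log n}$. By part 1 we may assume $g/\varepsilon^2\le s\le n^{2/3}$.

Resample the off-diagonal entries inside $S$ with edge probability $q$. This gives an SBM consisting only of singletons. Denote its objective, value and solution by $M^\circ,F^\circ,Y^\circ$, and its dual variables by $D,L,P$. Note that $\|M^\circ+\delta J\|\le C\sqrt n$.

For an ordered set $U$ of $s$ vertices, let $\Psi(U,N)$ be the optimal value when the block $M^\circ_{UU}$ is replaced by $N$. We will show

$$\Psi(S,0)\le F_{-S}+C\varepsilon s^2. \tag{9}$$

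This suffices. Indeed,
$$F_{-S}+\langle M_{SS},J\rangle\le F\le\Psi(S,0)+\langle M_{SS},\widehat Y_{SS}\rangle,$$
and $\|M_{SS}-\delta J\|\le C\sqrt n$. So (9) gives $\|J-\widehat Y_{SS}\|_1\le C\varepsilon s^2$. Lemma 6 then gives $\operatorname{loss}(S)\le C\varepsilon s$, and we rescale $\varepsilon$.

**Step 1: a set on which $L$ cancels the bias.** Since $\operatorname{Tr}D=F^\circ\le Cn^{3/2}$, Lemma 7 shows that every $D_u\le Cg$ and that deleting a vertex costs at most $Cg$. Applying this $s$ times gives $F^\circ\le F_{-S}+Csg$.

The vector $y=Y^\circ\mathbf 1\ge0$ satisfies $Py=0$. As in (8), $\|y\|_1\ge F^\circ\ge cn^{3/2}$. By Theorem 2, $\|y\|_\infty\le Cn^{3/4}$. So we may form a set $U'$ by including each $u$ independently with probability $\pi_u=2sy_u/\|y\|_1\le1$. Then
$$\mathbb E\|\mathbf 1_{U'}\|_P^2=\sum_u\pi_u(1-\pi_u)P_{uu}\le Csg .$$
Some outcome has $s\le|U'|\le3s$ and $\|\mathbf 1_{U'}\|_P^2\le Csg$. A uniformly random $s$-subset $U\subseteq U'$ has
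$$\mathbb E\|\mathbf 1_U\|_P^2\le\|\mathbf 1_{U'}\|_P^2+\operatorname{Tr}P_{U'U'}\le Csg .$$
Expanding $P=D-M^\circ-L$, we obtain a set $U$ of size $s$ with $\|L_{UU}\|_1\ge\delta s^2-Csg$.

**Step 2: sparsification.** By (2), $\Psi(U,M^\circ_{UU}+L_{UU})\le F^\circ$. Rescale $L_{UU}$ to a matrix $\bar L$ of total mass $\delta s(s-1)$. Then
$$\Psi(U,\bar L-\delta J)\le F_{-S}+Csg .$$

Sample $r=\lceil s/\varepsilon^2\rceil$ pairs independently, with probabilities proportional to $\bar L$. Let $\tilde L$ be their symmetrized count matrix, scaled to the same total mass. By Hoeffding's inequality and a union bound, some sample has $|a^\top(\tilde L-\bar L)b|\le C\varepsilon s^2$ for all sign vectors $a,b$. Grothendieck's inequality extends this bound, up to an absolute factor, to $|\langle\tilde L-\bar L,Y\rangle|$ for all $Y\succeq0$ with diagonal at most $1$.

Let $\mathcal N$ be the family of matrices $\tilde L-\delta J$ arising from any $r$ pairs of distinct indices, so that $|\mathcal N|\le n^{2r}$. We have found $U$ and $N\in\mathcal N$ with
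$$\Psi(U,N)\le F_{-S}+C\varepsilon s^2 .$$

**Step 3: transfer from $U$ to $S$.** Fix any $U$ and any $N\in\mathcal N$. Let $\mathbb E'$ denote expectation given the entries that do not meet $U\cup S$. The conditional law is invariant under permutations of $U\cup S$. Also $\Psi$ is convex in $N$, and the average of $N$ over all relabelings is $-\delta I$. Hence
$$\mathbb E'\Psi(U,N)\ge\mathbb E'\Psi(S,-\delta I)\ge\mathbb E'\Psi(S,0)-s .$$
There are at most $2sn$ unconditioned entries, and each changes $\Psi$ by at most $2$. Apply McDiarmid's inequality with a union bound over the at most $n^{s+2r}$ choices. W.h.p., for all $U$ and $N\in\mathcal N$,
$$\Psi(S,0)\le\Psi(U,N)+Csg/\varepsilon .$$
Since $g\le\varepsilon^2s$, this proves (9). ∎

## E Proofs for the Perturbed SDP

We replace one row of noise by a rank-one spike that is too weak to be read from the Gaussian matrix. This is in the spirit of quiet planting [BKW20]. The next lemma uses the Gaussian linearization of [BB19].

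**Lemma 12.** *Let $\xi\in\{\pm1\}^n$ have law proportional to $\exp(\frac12\xi^\top K\xi)$, where $K$ is symmetric and $\|K\|\le1/4$. Then $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2}$ for all $a$.*

*Proof.* Adding $I/4$ to $K$ does not change the law, so assume $0\preceq K\preceq I/2$. Up to a constant factor,
$$e^{-\|a\|^2}\,\mathbb Ee^{\langle a,\xi\rangle}=\int\exp\Big(-\tfrac12\|z\|^2-\|a\|^2+\sum_i\log\cosh(K^{1/2}z+a)_i\Big)\,dz .$$
The exponent is jointly concave in $(z,a)$, because $(\log\cosh)''\le1$ and $\|K^{1/2}z+a\|^2\le\|z\|^2+2\|a\|^2$. By Prékopa's theorem, marginals of log-concave functions are log-concave. The left side is thus log-concave and even in $a$, so it is largest at $a=0$. ∎

We also use the following fact. If $\mathbb Ee^{\langle a,\xi\rangle}\le e^{C\|a\|^2}$ for all $a$, and $Y\in\mathcal K$ is fixed, then with probability $1-O(n^{-10})$,

$$\|\xi\|_Y\le C'\sqrt{n\log n}. \tag{10}$$

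This follows from a union bound over the eigenvectors of $Y$, since $\operatorname{Tr}Y\le n$.

*Proof of Theorem 5.* Fix $v$, and let $w$ be $W_v$ with its $v$th entry set to zero. It suffices to bound $\|w\|_{\widehat Y}$. Condition on $|\sigma Z_{uv}|\le4$ for all $u$, which fails with probability $O(n^{-7})$. The entries of $w$ remain independent and centered, and they lie in $[-5,5]$.

For $u\ne v$, draw signs $\xi_u$ independently with $\mathbb E[\xi_u\mid W]=w_u/5$, and put $\xi_v=0$. These signs are uniform. Moreover $\mathbb E[w_u\mid\xi]=\kappa_u\xi_u$, where $\kappa_u=\mathbb Ew_u^2/5\le5$. Let $\beta=\sigma/(20\sqrt n)$, and let $\widetilde Y$ be a maximizer over $\mathcal K$ for the objective
$$\widetilde M=M_0+W-we_v^\top-e_vw^\top+\beta\xi\xi^\top,$$
chosen as a measurable function of $\widetilde M$.

Define $H$ on $[n]\setminus\{v\}$ by $H_{ij}=\sigma Z_{ij}+\beta\xi_i\xi_j$ for $i\ne j$, with zero diagonal. Let $\mathcal G$ be generated by $H$, by $X_{vv}$, and by the entries of $X$ outside row and column $v$. Then $\widetilde Y$ is $\mathcal G$-measurable.

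By Bayes' rule, the law of $\xi$ given $\mathcal G$ is proportional to $\exp(\beta\xi^\top H\xi/2\sigma^2)$. Except with exponentially small probability, $\|H\|\le4\sigma\sqrt n$, and then Lemma 12 applies. So
$$\|\xi\|_{\widetilde Y}\le C\sqrt{n\log n},\qquad|\langle\kappa\circ\xi,\widetilde Y_v\rangle|\le C\sqrt{n\log n}.$$
Given $\mathcal G$ and $\xi$, the vector $w-\kappa\circ\xi$ has independent, centered, bounded entries. By Hoeffding's inequality, we also have $|\langle w,\widetilde Y_v\rangle|\le C\sqrt{n\log n}$.

Given $W$, the vector $w-5\xi$ has independent, centered, bounded entries, and $\widehat Y$ is fixed. With $h=\|\xi\|_{\widehat Y}$, (10) gives
$$\langle w,\widehat Y_v\rangle\le\|w\|_{\widehat Y}\le5h+C\sqrt{n\log n}.$$

Adding the optimality inequalities for $\widehat Y$ and $\widetilde Y$ yields
$$\beta\big(h^2-\|\xi\|_{\widetilde Y}^2\big)\le2\langle w,\widehat Y_v-\widetilde Y_v\rangle\le10h+C\sqrt{n\log n}.$$
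Therefore $h\le C(\beta^{-1}+\sqrt{n\log n})\le C\sqrt n/\sigma$, and the same bound holds for $\|w\|_{\widehat Y}$. Take a union bound over $v$. ∎

*Proof of Theorem 4.* Put $W=A-\mathbb EA+\sigma Z$ and $\Sigma=\mathbb EA-\tau J$. W.h.p. the hypotheses of Lemma 8 hold, with $\omega\le C\sqrt{n\log n}$. Theorem 5 gives $\max_vh_v\le C\sqrt n/\sigma$. When $\theta$ is a large enough multiple of $\sqrt n/\sigma$, the set $T$ in Lemma 8 must therefore be empty. The claim about rounding follows from Lemma 6. ∎
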